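# A Single-Pass Accelerated Algorithm with Nearly Linear Memory for General Convex Losses and Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares, a streaming algorithm can lower the optimization cost of SGD from $\kappa$ to $\sqrt{\kappa\tilde\kappa}$ samples, where $\kappa$ is the condition number and $\tilde\kappa$ is the statistical condition number. This speed-up was recently extended to generalized linear models with a bounded curvature ratio. Both results rely on a fixed quadratic form and on Euclidean geometry. We present a single-pass algorithm (NOVA) that needs neither. For smooth convex losses with a composite term, in a general norm, it reaches expected excess risk $\epsilon$ from $O\big((\tilde\kappa+\sqrt{\kappa\tilde\kappa})\log(1/\epsilon)+\sigma^2/\epsilon\big)$ samples, where $\sigma^2$ measures the noise at the optimum. It evaluates two gradients per sample and stores $O(\log\log\kappa)$ vectors. We also treat non-strongly convex, Hölder-smooth problems in $\ell_p$ for $2\le p<\infty$, where our optimization term is optimal up to a logarithmic factor, even among algorithms with unlimited memory.

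## 1. Introduction

We study the stochastic composite problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+g(x),\qquad f(x)=\mathbb E_\xi f_\xi(x),\tag{1}$$

where $f$ is convex and differentiable, and $g$ is a closed convex function with an easy proximal step. The data form a stream: independent samples $\xi$ arrive one at a time, and each is used once and then discarded. The algorithm should keep only a few vectors in memory.

When (1) is smooth and strongly convex, SGD (Needell et al., 2016) and Streaming SVRG (Frostig et al., 2015) have guarantees made of two terms. One is a statistical term of order $1/\epsilon$. The other is an optimization term, which is at least linear in the condition number $\kappa$. Accelerated finite-sum methods such as Katyusha (Allen-Zhu, 2017) and MiG (K. Zhou et al., 2018) depend only on $\sqrt\kappa$, but they store the data and pass over it many times.

On some streams, $\kappa$ samples are statistically necessary. Jain et al. (2018) captured this for least squares through the *statistical condition number* $\tilde\kappa\le\kappa$, and obtained the optimization term $\tilde O(\sqrt{\kappa\tilde\kappa})$ with $O(d)$ memory. They left general convex problems open. Chen et al. (2026) settled the case of generalized linear models whose scalar loss has second derivative between two positive constants with ratio $\alpha$. Jiang and Pananjady (2026) reach $\tilde O(\tilde\kappa)$ for least squares by working in a norm in which the condition number is one, which amounts to having a preconditioner.

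These analyses measure the noise against one fixed matrix, the Hessian or the feature covariance. A general convex loss has no such matrix. A gradient error may point in a direction that is strongly curved now and flat a little later, and momentum then accumulates it. Finite-sum methods remove the error by computing an exact gradient in every epoch, which a stream does not allow. We therefore ask:

**Can a single-pass algorithm with nearly linear memory attain the $\sqrt{\kappa\tilde\kappa}$ rate for general smooth convex losses?**

We show that it can. Our algorithm, NOVA (Nested Over-weighted VAriance reduction), has the following properties.

- **Streaming.** It stores $O(\log\log\kappa)$ vectors and no samples. Each sample costs at most two gradient evaluations, one proximal step and $O(d)$ amortized arithmetic.
- **Accelerated.** Its optimization term is $O((\tilde\kappa+\sqrt{\kappa\tilde\kappa})\log(1/\epsilon))$, with no further logarithmic factor.
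- **General.** It needs no linear-model structure, curvature ratio or third derivative. It allows constraints, regularizers and non-Euclidean norms. For least squares, our definition of $\tilde\kappa$ holds with the constant of Jain et al.
- **Near-optimal.** For Hölder-smooth convex losses in $\ell_p$, we prove a lower bound that matches the optimization term up to a logarithm.

**Table 1.** Single-pass algorithms for strongly convex problems, with logarithms omitted from the optimization term. Here $\kappa_0,\tilde\kappa_0$ are the condition numbers of the features.

| Algorithm | Losses | Norm | Optimization term | Vectors |
|---|---|---|---|---|
| SGD | smooth convex | $\ell_2$ | $\kappa$ | $O(1)$ |
| Jain et al. | least squares | $\ell_2$ | $\sqrt{\kappa\tilde\kappa}$ | $O(1)$ |
| Chen et al. | generalized linear | $\ell_2$ | $\sqrt{\alpha\kappa_0\tilde\kappa_0}+\alpha^2\tilde\kappa_0$ | $O(1)$ |
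| NOVA | smooth convex, composite | general | $\tilde\kappa+\sqrt{\kappa\tilde\kappa}$ | $O(\log\log\kappa)$ |

## 2. Notations

Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, let $\mathcal X=\operatorname{dom}g$, and fix a minimizer $x^*$ of (1). We assume $\mathbb E\nabla f_\xi=\nabla f$. Write

$$D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle,$$
$$\Delta(x)=F(x)-F(x^*),\qquad \Psi(x)=\Delta(x)+D(x^*,x).$$

Optimality of $x^*$ gives $D(x,x^*)\le\Delta(x)$. We bound $\Psi$, and hence the excess risk $\Delta$. The Bregman divergence of a differentiable convex prox-function $\psi$ is denoted by $V(u,z)$.

Both assumptions below carry a slack $\tau\ge0$, which is zero in our strongly convex result.

**Assumption 1 (Smoothness).** For all $x,y\in\mathcal X$,
$$D(x,y)\le\tfrac L2\|x-y\|^2+\tau,\qquad \mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|_*^2\le2L\,(D(x,y)+\tau).$$

This holds with $\tau=0$ if every $f_\xi$ is convex and $L$-smooth on $\mathbb R^d$.

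For $b$ independent samples, define the sampling errors

$$e_b(x,x')=\frac1b\sum_{i=1}^b\big(\nabla f_{\xi_i}(x)-\nabla f_{\xi_i}(x')\big)-\big(\nabla f(x)-\nabla f(x')\big),$$
$$\zeta_b=\frac1b\sum_{i=1}^b\nabla f_{\xi_i}(x^*)-\nabla f(x^*).$$

**Assumption 2 (Statistical Condition Number).** There is $\tilde\kappa\ge4$ such that for all $x,x'\in\mathcal X$, $c\in(0,1]$ and integers $b\ge\tilde\kappa/c^2$,
$$\mathbb E\sup_{u\in\mathcal X}\Big[\,|\langle e_b(x,x'),u-x\rangle|-cD(u,x)-cD(u,x')\Big]_+\le c\,(D(x,x')+\tau).$$

The quantity being estimated is

$$\langle\nabla f(x)-\nabla f(x'),u-x\rangle=D(u,x')-D(u,x)-D(x,x').\tag{2}$$

So Assumption 2 asks that $\tilde\kappa/c^2$ samples estimate it to accuracy $c$ relative to the three terms on the right. The condition does not involve the norm. Section 4.1 verifies it in several settings.

Finally, the *statistical error* of $b$ samples is
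$$\mathcal E(b)=\mathbb E\sup_{u\in\mathcal X}\big\{|\langle\zeta_b,u-x^*\rangle|-2^{-7}\Delta(u)\big\}.$$

## 3. A Single-Pass Accelerated Algorithm

NOVA runs in stages, each starting from the output of the previous one.

### 3.1 NOVA for Strongly Convex Objectives

Algorithm 1 describes one stage, and Table 2 gives its parameters.

> **Algorithm 1: One stage of NOVA**
>
> **Input:** $x_0,z_0\in\mathcal X$, prox-function $\psi$, $\theta\in(0,\frac12]$, batch size $B$.
>
> 1. Set $a_0=\dots=a_J=x_0$ and $v_0=\dots=v_{J-1}=0$. Let $v_J$ be the mean of $\nabla f_\xi(x_0)$ over $B$ fresh samples.
> 2. For $t=1,2,\dots$:
>    - (a) Set $y_t=\theta z_{t-1}+(1-\theta)a_0$.
>    - (b) With a fresh $\xi$, set $\tilde\nabla=w_{-1}\big(\nabla f_\xi(y_t)-\nabla f_\xi(a_0)\big)+\sum_{j=0}^Jw_jv_j$.
>    - (c) Set $z_t=\arg\min_z\{\langle\tilde\nabla,z\rangle+g(z)+\frac1\eta V(z,z_{t-1})\}$ and $x_t=\theta z_t+(1-\theta)a_0$.
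>    - (d) Draw $U$ uniformly from $[0,1]$. Level $j$ is *refreshed* if $U\le q_j/\tilde\kappa$.
>    - (e) If level $J$ is refreshed, **return** $x_t$.
>    - (f) If some level is refreshed, let $i$ be the highest one. Set $a_0=\dots=a_i=x_t$ and $v_0=\dots=v_{i-1}=0$. Let $v_i$ be the mean of $\nabla f_\xi(x_t)-\nabla f_\xi(a_{i+1})$ over $b_i$ fresh samples.

**Table 2.** Parameters of Algorithm 1. The constants are not optimized.

| Parameter | Value |
|---|---|
| Step size | $\eta=1/(20L\theta)$ |
| Refresh rates | $q_0=1$, $\ q_{j+1}=\max\{q_j^{4/3}/2,\ \theta/16\}$ |
| Top level | $J=\min\{j:q_j=\theta/16\}$ |
| Penalty weights | $\lambda_j=2^{-j-6}$ for $j<J$, $\ \lambda_J=2^{-5}$ |
| Gradient weights | $w_j=1+\sum_{i=j+1}^J\lambda_i$ for $-1\le j\le J$ |
| Tolerances | $c_j=2^{-j-15}q_{j+1}/q_j$ for $j<J$, $\ c_J=2^{-6}$ |
| Batch sizes | $b_j=\lceil4\tilde\kappa/c_j^2\rceil$ for $j<J$ |

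Three design choices drive the analysis.

- *Over-weighted differences.* With all $w_j=1$, the sum in (b) would telescope to an estimate of $\nabla f(y_t)$. Our slightly larger weights make it estimate the gradient of $f+\sum_j\lambda_jD(\cdot,a_j)$. These penalties follow the changing curvature of $f$, and by Assumption 2 they absorb the errors in the $v_j$.
- *Random refreshes.* Refreshing level $j+1$ removes a penalty $\lambda_{j+1}D(x_t,a_{j+1})$ from the potential. This gain pays, in expectation, for the errors of level $j$.
- *Few levels.* Rare levels can afford large batches. The rates $q_j$ can therefore fall doubly exponentially while the cost per iteration stays constant.

One stage has the following guarantee. All proofs are in the Supplementary Material.

**Proposition 1 (One Stage).** *Let Assumptions 1 and 2 hold, let $B\ge2^{14}\tilde\kappa$, and suppose $V(u,z)\ge\frac12\|u-z\|^2-\delta$ on $\mathcal X$ for some $\delta\ge0$. The output $\hat x$ of Algorithm 1 satisfies*
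$$\mathbb E\Psi(\hat x)\le\frac{\Psi(x_0)}4+\frac{5L\theta^2}{2\tilde\kappa}V(x^*,z_0)+9\mathcal E(B)+40L\theta\delta+\frac{9\tau}\theta .$$
*The stage uses $B+O(\tilde\kappa/\theta)$ samples in expectation and stores $O(\log\log(16/\theta))$ vectors.*

Now let $\psi_0$ be differentiable and 1-strongly convex, with $0\le\psi_0(v)\le\frac\Omega2\|v\|^2$. One can take $\Omega=1$ for $\ell_2$, and $\Omega=O(\log d)$ for $\ell_1$ and the nuclear norm. From here on, $\Psi_0\ge\epsilon$ is a known upper bound on $\Psi$ at the initial point.

**Theorem 1 (Strongly Convex).** *Let Assumptions 1 and 2 hold with $\tau=0$. Suppose that $\Delta(x)\ge\frac\mu2\|x-x^*\|^2$ on $\mathcal X$ and that $\mathcal E(b)\le\sigma^2/b$ for all $b$. Put $\kappa=\Omega L/\mu$. Then NOVA returns $\hat x$ with $\mathbb E F(\hat x)-F(x^*)\le\epsilon$ from an expected number of samples*
$$O\!\left(\big(\tilde\kappa+\sqrt{\kappa\tilde\kappa}\big)\log\frac{2\Psi_0}\epsilon+\frac{\sigma^2}\epsilon\right).$$
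*It stores $O(\log\log(4+\kappa/\tilde\kappa))$ vectors.*

The theorem needs only quadratic growth around $x^*$. Under its assumptions $\Psi\le(1+L/\mu)\Delta$, so a bound on the initial excess risk supplies $\Psi_0$.

#### 3.1.1 Comparison with Related Methods

The coupling in steps (a) and (c) is that of MiG (K. Zhou et al., 2018), which simplifies the negative momentum of Katyusha. Lemma 1 below is MiG's one-step inequality in a general norm, with the term $D(x^*,y)$ retained.

Nested snapshots with doubly exponential spacing appear in SNVRG (D. Zhou et al., 2018) for non-convex problems. Geometric epoch lengths and coin-flip refreshes are used by Lei and Jordan (2017), Kovalev et al. (2020) and Li (2021). Adding a multiple of a gradient difference is known as gradient extrapolation (Lan and Zhou, 2018). Our restarts follow Juditsky and Nesterov (2014).

What is new here is the over-weighting at every level, together with a potential in which each level pays for the errors of the level below it. This replaces the exact snapshot gradient without storing any data.

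### 3.2 NOVA for Non-strongly Convex Objectives

Let $\|\cdot\|$ be the $\ell_p$ norm with $2\le p<\infty$, and let $\mathcal X$ have diameter at most $R$. Suppose each $f_\xi$ is convex on $\mathbb R^d$ and, for some $\nu\in(0,1]$,

$$\|\nabla f_\xi(x)-\nabla f_\xi(y)\|_*\le M\|x-y\|^\nu.\tag{3}$$

Put $\bar M=MR^{1+\nu}$, $\ \beta=\nu+(1+\nu)/p$ and $\sigma_*^2=\mathbb E\|\zeta_1\|_*^2$.

**Theorem 2 (Non-strongly Convex).** *Let $\epsilon\le\bar M$, and let Assumption 2 hold with slack $\tau_0=\frac\epsilon{54}\big(\frac{\epsilon}{1236\bar M}\big)^p$. Then NOVA attains expected excess risk at most $\epsilon$ from an expected number of samples*
$$O_p\!\left(\tilde\kappa\log\frac{2\Psi_0}\epsilon+\Big(\frac{\tilde\kappa^\nu\bar M}\epsilon\Big)^{1/\beta}+\Big(\frac{\sigma_*R}\epsilon\Big)^p\right).$$
*It stores $O_p(\log\log(4+\bar M/\epsilon))$ vectors.*

For smooth losses, the middle term is $(\tilde\kappa MR^2/\epsilon)^{p/(p+2)}$. In the examples below, the small slack costs at most a logarithm in $\tilde\kappa$.

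## 4. Examples and Optimality

### 4.1 Bounds on the Statistical Condition Number

Let $D_\xi$ be the Bregman divergence of $f_\xi$, and let $\mathbf C$ be the covariance of $\nabla f_\xi(x^*)$. Values of $\tilde\kappa$ below 4 are rounded up to 4.

**Proposition 2 (Second Moments).** *Suppose that for some $\mathbf A\succ0$ and all $x,x'\in\mathcal X$,*
$$D(x,x')\ge\tfrac12\|x-x'\|_{\mathbf A}^2,\qquad\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(x')\|^2_{\mathbf A^{-1}}\le2\tilde\kappa D(x,x').$$
*Then Assumption 2 holds with $\tau=0$, and $\mathcal E(b)\le64\operatorname{tr}(\mathbf A^{-1}\mathbf C)/b$.*

The algorithm never uses $\mathbf A$. If $f$ is $\mu$-strongly convex in $\ell_2$, the choice $\mathbf A=\mu\mathbf I$ gives $\tilde\kappa=O(\kappa)$. So the optimization term of Theorem 1 is never worse in order than that of SGD.

Next consider losses $\ell(\langle\phi,x\rangle,y)$ with $0\le\ell''\le1$. Let $\mathbf\Sigma=\mathbb E\phi\phi^\top$, and assume the moment conditions of Jain et al.:
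$$\mathbb E\|\phi\|_2^2\,\phi\phi^\top\preceq\kappa_0\lambda_{\min}(\mathbf\Sigma)\,\mathbf\Sigma,\qquad\mathbb E\|\phi\|^2_{\mathbf\Sigma^{-1}}\phi\phi^\top\preceq\tilde\kappa_0\mathbf\Sigma.$$
If $\nabla^2f\succeq\mathbf\Sigma/\alpha$ on $\mathcal X$, then $\mathbf A=\mathbf\Sigma/\alpha$ gives $\kappa=\alpha^2\kappa_0$ and $\tilde\kappa=\alpha^2\tilde\kappa_0$.

- For least squares $\alpha=1$, and we recover the $\sqrt{\kappa_0\tilde\kappa_0}$ rate. The statistical term is $O(\operatorname{tr}(\mathbf\Sigma^{-1}\mathbf C)/\epsilon)$, also for misspecified and constrained models.
- For constant $\alpha$, we obtain the bound of Chen et al. without its additional $\epsilon^{-1/3}$ misspecification term. For large $\alpha$, their coefficient of $\sqrt{\kappa_0\tilde\kappa_0}$ is smaller than ours. However, they need a positive lower bound on $\ell''$ itself, whereas we need curvature only on average.

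The next result assumes no comparison with a quadratic form.

**Proposition 3 (General Convex Losses).** *Let each $f_\xi$ be convex on $\mathbb R^d$. Consider either of two settings:*

- *each $f_\xi$ is $L$-smooth, $f$ is $\mu$-strongly convex, $\tau=0$ and $\gamma=\mu/(2L)$;*
- *the setting of Section 3.2, with $0<\tau\le\bar M$ and $\gamma=\tau/(2\bar M)$.*

*Then Assumption 2 holds*

*(a) with $\tilde\kappa=O(n\log(2n/\gamma))$ if $\xi$ is uniform on $n$ values;*

*(b) with $\tilde\kappa=O(s(d+\log(1/\gamma)))$ if, for some $s\ge1$, almost surely $D_\xi\le sD$ on $\mathcal X\times\mathcal X$.*

### 4.2 A Lower Bound

**Theorem 3.** *Let $2\le p<\infty$, $\nu\in(0,1]$ and $N\ge n$. Let $\mathcal X$ be the unit $\ell_p$ ball in sufficiently high dimension, and let $g$ be its indicator. Consider a randomized algorithm that makes at most $N$ queries in expectation. Each query chooses an index $i\le n$ and two points of $\mathcal X$, and receives the values and gradients of $f_i$ there.*

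*There are convex $f_1,\dots,f_n$ satisfying (3), with $\sigma_*=0$, such that the expected error on $f=\frac1n\sum_if_i$ is at least $c\,Mn^\nu N^{-\beta}/p$. Here $c>0$ is an absolute constant.*

By Proposition 3(a), these instances satisfy the hypothesis of Theorem 2 with $\tilde\kappa=O_p(n\log(2n\bar M/\epsilon))$. So the middle term of Theorem 2 is optimal up to a logarithmic factor. This holds even with no noise at the optimum, unlimited memory and free choice of samples.

For a finite sum, $v_J$ can be computed exactly with $n$ gradients, which removes the statistical term.

**Corollary 1.** *In the setting of Section 3.2, an average of $n$ functions can be minimized to expected accuracy $\epsilon$ with $\tilde O_p\big(n+(n^\nu\bar M/\epsilon)^{1/\beta}\big)$ component gradients. The second term is optimal up to logarithmic factors whenever it dominates.*

## 5. Conclusion

The $\sqrt{\kappa\tilde\kappa}$ rate of streaming least squares extends to general smooth convex losses, composite terms and non-Euclidean norms, with $O(\log\log\kappa)$ vectors of memory. Our guarantees hold in expectation, assume known problem parameters, and have large constants. We do not determine whether $O(1)$ vectors suffice, or whether one gradient evaluation per sample suffices within nearly linear memory.

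## References

- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- Ball, K., Carlen, E., and Lieb, E. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- Chen, Q., Ding, S., and Fang, C. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.
- Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- Frostig, R., Ge, R., Kakade, S., and Sidford, A. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.
- Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
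- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., and Sidford, A. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
- Jiang, L. and Pananjady, A. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
- Juditsky, A. and Nesterov, Y. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.
- Kovalev, D., Horváth, S., and Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.
- Lan, G. and Zhou, Y. Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.*, 2018.
- Lei, L. and Jordan, M. Less than a single pass: Stochastically controlled stochastic gradient. *AISTATS*, 2017.
- Li, Z. ANITA: An optimal loopless accelerated variance-reduced gradient method. arXiv:2103.11333, 2021.
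- Needell, D., Srebro, N., and Ward, R. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Math. Program.*, 2016.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
- Zhou, K., Shang, F., and Cheng, J. A simple stochastic variance reduced algorithm with fast convergence rates. *ICML*, 2018.

---

# Supplementary Material

**Notations.** Let $\rho_j=q_j/\tilde\kappa$ be the probability that level $j$ is refreshed. Sums over $j$ run from $0$ to $J$ unless stated otherwise. Table 2 gives

$$\sum_j\lambda_j\le\tfrac1{16},\qquad1\le w_j\le2,\qquad c_j\le\tfrac{\lambda_j}2,\qquad\theta\le16q_j,\qquad34\sum_jq_jc_j\le1.\tag{4}$$

For $j<J$ we have $\lambda_{j+1}\ge2^{-j-7}$, and therefore

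$$c_j\le\tfrac12\lambda_{j+1},\qquad34\,q_jc_j\le\tfrac14q_{j+1}\lambda_{j+1}.\tag{5}$$

## A. Useful Lemmas

**Lemma 1 (Coupled Step).** *Let Assumption 1 hold and let $V(u,z)\ge\frac12\|u-z\|^2-\delta$ on $\mathcal X$. Let $H=h+g$, where $h-wf$ is affine and $1\le w\le2$. Fix $a,z\in\mathcal X$ and $\theta\in(0,\frac12]$. Put $y=\theta z+(1-\theta)a$ and*
$$\tilde\nabla=w(\nabla f_\xi(y)-\nabla f_\xi(a))+\nabla h(a).$$
*Let $z^+$ be the proximal step (c) from $z$ with $\eta=1/(20L\theta)$, and let $x=\theta z^++(1-\theta)a$. Then*
$$\mathbb E\Big[H(x)+\tfrac\theta\eta V(x^*,z^+)\Big]\le(1-\theta)H(a)+\theta H(x^*)+\tfrac\theta\eta V(x^*,z)-\theta D(x^*,y)+\tfrac{\theta\delta}\eta+3\tau.$$

*Proof.* Let $r=\|z^+-z\|$ and $\chi=\tilde\nabla-\nabla h(y)$. Then $\mathbb E\chi=0$. Centering multiplies a second moment by at most 4, so
$$\mathbb E\|\chi\|_*^2\le8w^2L(D(a,y)+\tau).$$
Since $x-y=\theta(z^+-z)$, Assumption 1 gives
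$$h(x)\le h(y)+\theta\langle\nabla h(y),z^+-z\rangle+L\theta^2r^2+2\tau.$$
Using $\theta(x^*-z)=(1-\theta)(a-y)+\theta(x^*-y)$, the first two terms on the right equal
$$(1-\theta)\big(h(a)-wD(a,y)\big)+\theta\big(h(x^*)-wD(x^*,y)\big)+\theta\langle\nabla h(y),z^+-x^*\rangle.$$
Optimality of $z^+$ gives
$$\langle\tilde\nabla,z^+-x^*\rangle+g(z^+)-g(x^*)\le\tfrac1\eta\big(V(x^*,z)-V(x^*,z^+)-V(z^+,z)\big).$$
We also have $g(x)\le\theta g(z^+)+(1-\theta)g(a)$ and $\frac\theta\eta V(z^+,z)\ge10L\theta^2r^2-\frac{\theta\delta}\eta$. Combining these inequalities,
$$\begin{aligned}H(x)+\tfrac\theta\eta V(x^*,z^+)\le{}&(1-\theta)H(a)+\theta H(x^*)+\tfrac\theta\eta V(x^*,z)-\theta D(x^*,y)+\tfrac{\theta\delta}\eta+2\tau\\&-\theta\langle\chi,z-x^*\rangle+\big(\theta r\|\chi\|_*-9L\theta^2r^2\big)-(1-\theta)wD(a,y).\end{aligned}$$
The inner product has mean zero. The term in parentheses is at most $\|\chi\|_*^2/(36L)$, whose mean is at most
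$$\tfrac29w^2(D(a,y)+\tau)\le(1-\theta)wD(a,y)+\tau.\qquad\blacksquare$$

We now attach a surrogate objective to each state of Algorithm 1. Define the errors
$$e_j=v_j-\nabla f(a_j)+\nabla f(a_{j+1})\quad(j<J),\qquad e_J=v_J-\nabla f(a_J).$$
Write $D_j(u)=D(u,a_j)$ for $j\le J$, and $D_{J+1}(u)=\Delta(u)$. Let

$$\begin{aligned}\Gamma_j&=\sup_{u\in\mathcal X}\big[w_j|\langle e_j,u-a_j\rangle|-c_jD_j(u)-c_jD_{j+1}(u)\big]_+,\\P_j(u)&=\lambda_jD_j(u)+w_j\langle e_j,u-a_j\rangle+\Gamma_j,\\K_j&=\lambda_jD(x^*,a_j)+\Gamma_j,\\H(u)&=\Delta(u)+\sum_jP_j(u).\end{aligned}$$

**Lemma 2 (Surrogate).** *Steps (a)–(c) of Algorithm 1 are the step of Lemma 1 for this $H$, with $w=w_{-1}$ and $a=a_0$. Moreover, on $\mathcal X$,*

$$P_j\ge\tfrac{\lambda_j}2D_j-c_jD_{j+1},\qquad H\ge\tfrac{63}{64}\Delta,\qquad H(x^*)\le2\sum_jK_j.\tag{6}$$

*Proof.* The smooth part of $H$ is $h=f-F(x^*)+\sum_jP_j$, which is $w_{-1}f$ plus an affine function. Telescoping each $\nabla f(a_0)-\nabla f(a_j)$ gives
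$$\begin{aligned}\nabla h(a_0)&=\nabla f(a_0)+\sum_j\lambda_j\big(\nabla f(a_0)-\nabla f(a_j)\big)+\sum_jw_je_j\\&=\nabla f(a_J)+\sum_{j<J}w_j\big(\nabla f(a_j)-\nabla f(a_{j+1})\big)+\sum_jw_je_j=\sum_jw_jv_j.\end{aligned}$$
This proves the first claim.

The definition of $\Gamma_j$ and the bound $c_j\le\lambda_j/2$ give
$$\tfrac{\lambda_j}2D_j-c_jD_{j+1}\le P_j\le\tfrac{3\lambda_j}2D_j+c_jD_{j+1}+2\Gamma_j.$$
Sum over $j$ and use $c_j\le\lambda_{j+1}/2$ for $j<J$. The lower bounds sum to at least $-c_J\Delta=-\Delta/64$. At $x^*$, where $D_{J+1}=0$, the upper bounds sum to at most $2\sum_jK_j$. $\blacksquare$

**Lemma 3 (Batch Errors).** *If $v_j$ is newly sampled for some $j<J$, then, conditionally on the past,*
$$\mathbb E\Gamma_j\le c_j(D(a_j,a_{j+1})+\tau).$$
*If $v_j$ is reset to zero, then $\Gamma_j=0$. At the top level,*
$$\mathbb E\Gamma_J\le2^{-6}(\Delta(x_0)+\tau)+2\mathcal E(B).$$

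*Proof.* For the first claim, apply Assumption 2 with $c=c_j/2$ and use $w_j\le2$. A reset has $a_j=a_{j+1}$, so $e_j=0$.

For the top level, write $e_J=e_B(x_0,x^*)+\zeta_B$ and take $c=2^{-7}$. Let $\Gamma'$ be the supremum in Assumption 2 for $(x_0,x^*)$, and let $\Gamma''\ge0$ be the supremum defining $\mathcal E(B)$. For $u\in\mathcal X$,
$$|\langle e_J,u-x_0\rangle|\le cD(u,x_0)+cD(u,x^*)+\Gamma'+c\Delta(u)+c\Delta(x_0)+2\Gamma''.$$
Since $D(u,x^*)\le\Delta(u)$, this gives $\Gamma_J\le\Gamma'+c\Delta(x_0)+2\Gamma''$. Finally, $\mathbb E\Gamma'\le c(\Delta(x_0)+\tau)$. $\blacksquare$

## B. Proofs for Section 3

### B.1 Proof of Proposition 1

Let $T$ be the iteration at which the stage returns. It is geometric with mean $1/\rho_J=16\tilde\kappa/\theta$.

We use two potentials. The first is evaluated before step (a) of iteration $t$, and the second after step (c):

$$\begin{aligned}\mathcal L_t&=\frac{1-\theta}{\rho_0}H(a_0)+\frac\theta\eta V(x^*,z_{t-1})+2\theta\sum_j\frac{K_j}{\rho_j},\\\mathcal L_t^+&=\frac{(1-\theta)(1-\rho_0)}{\rho_0}H(a_0)+H(x_t)+\frac\theta\eta V(x^*,z_t)+2\theta\sum_j\frac{1-\rho_j}{\rho_j}K_j.\end{aligned}$$

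Both are nonnegative by (6).

**(I) The gradient step.** Condition on the state before step (a). Lemmas 1 and 2 give

$$\mathbb E\mathcal L_t^+\le\mathcal L_t-\theta D(x^*,y_t)+\tfrac{\theta\delta}\eta+3\tau.\tag{7}$$

**(II) The refresh.** Condition on the state after step (c). For the analysis only, treat a return as moving every $a_j$ to $x_t$ and setting every $e_j$ and $\Gamma_j$ to zero. Then $\mathcal L_{t+1}\ge0$ is defined in all cases. Below, $H,P_j,D_j,K_j$ refer to the state before the refresh.

Let $\bar\Gamma_j$ be the mean of the new $\Gamma_j$, given that level $j$ is refreshed. The new $\Gamma_j$ vanishes unless $j<J$ is the highest refreshed level. So Lemma 3 gives

$$\bar\Gamma_j\le c_j\big(D_{j+1}(x_t)+\tau\big).\tag{8}$$

If level $j$ is not refreshed, then neither is level $j+1$, so $P_j$ and $K_j$ do not change. If it is refreshed, then $a_0$ and $a_j$ both move to $x_t$, and the new $P_j$ evaluated at $x_t$ equals the new $\Gamma_j$. Hence

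$$\begin{aligned}\mathbb EH^{\rm new}(a_0^{\rm new})&=(1-\rho_0)H(a_0)+\rho_0H(x_t)+\sum_j\rho_j\big(\bar\Gamma_j-P_j(x_t)\big),\\\mathbb EK_j^{\rm new}&=(1-\rho_j)K_j+\rho_j\big(\lambda_jD(x^*,x_t)+\bar\Gamma_j\big).\end{aligned}$$

Since $\rho_j/\rho_0=q_j$, it follows that

$$\mathbb E\mathcal L_{t+1}=\mathcal L_t^+-\theta H(x_t)+2\theta\Big(\sum_j\lambda_j\Big)D(x^*,x_t)+S,$$

where

$$S=\sum_j\Big[\big((1-\theta)q_j+2\theta\big)\bar\Gamma_j-(1-\theta)q_jP_j(x_t)\Big].$$

By (6), (8), $2\theta\le32q_j$ and $1-\theta\ge\frac12$,

$$S\le\sum_jq_j\Big[34c_j\big(D_{j+1}(x_t)+\tau\big)-\tfrac{\lambda_j}4D_j(x_t)\Big].$$

By (5), the coefficient of $D_j(x_t)$ in this sum is nonpositive for every $j\le J$. The remaining terms give

$$S\le34q_Jc_J\Delta(x_t)+\tau\le\tfrac\theta{16}\Delta(x_t)+\tau.$$

Together with $H\ge\frac{63}{64}\Delta$ and (4), this yields

$$\mathbb E\mathcal L_{t+1}\le\mathcal L_t^+-\tfrac\theta2\Delta(x_t)+\tfrac\theta8D(x^*,x_t)+\tau.\tag{9}$$

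**(III) Summation.** With probability $1-\rho_0\ge\frac34$, no level is refreshed. In that case $T>t$ and $y_{t+1}=x_t$. Apply (7) at iteration $t+1$ on the event $T>t$, and then apply (9). Since $\frac34-\frac18\ge\frac12$,

$$\begin{aligned}\mathbb E[\mathcal L_{t+1}^+\mathbf 1_{T>t}]+\tfrac\theta2\mathbb E[\Psi(x_t)\mathbf 1_{T\ge t}]\le{}&\mathbb E[\mathcal L_t^+\mathbf 1_{T\ge t}]+\tau\Pr(T\ge t)\\&+\big(\tfrac{\theta\delta}\eta+3\tau\big)\Pr(T>t).\end{aligned}$$

Sum over $t$ and use (7) for $t=1$. All terms are nonnegative, so monotone convergence gives

$$\frac\theta2\,\mathbb E\sum_{t=1}^T\Psi(x_t)\le\mathbb E\mathcal L_1+\frac{\theta\delta/\eta+4\tau}{\rho_J}.$$

The variable $U$ at iteration $t$ is independent of the past, so $\mathbb E\Psi(x_T)=\rho_J\,\mathbb E\sum_{t\le T}\Psi(x_t)$. Therefore

$$\mathbb E\Psi(x_T)\le\frac{2\rho_J}\theta\,\mathbb E\mathcal L_1+40L\theta\delta+\frac{8\tau}\theta.$$

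Initially every $a_j$ equals $x_0$, and $\Gamma_j=0$ for $j<J$. Using $2\rho_J/\theta=1/(8\tilde\kappa)$ and $\rho_J\le\rho_j$,

$$\frac{2\rho_J}\theta\mathcal L_1\le\frac{\Delta(x_0)}8+\frac{D(x^*,x_0)}4+\frac{33}8\Gamma_J+\frac{5L\theta^2}{2\tilde\kappa}V(x^*,z_0).$$

The top-level bound of Lemma 3 now gives the stated inequality.

**(IV) Samples and memory.** For $j<J$ we have $q_j=2^{-3((4/3)^j-1)}$. Hence $J=O(\log\log(16/\theta))$, and the algorithm stores $2J+O(1)$ vectors.

Since $q_{j+1}\ge q_j^{4/3}/2$, the expected number of batch samples per iteration is at most

$$\sum_{j<J}\rho_jb_j=O\Big(\sum_{j<J}4^j\frac{q_j^3}{q_{j+1}^2}\Big)=O\Big(\sum_{j\ge0}4^j\,2^{-(4/3)^j}\Big)=O(1).$$

The expected total is thus $B+O(\mathbb ET)=B+O(\tilde\kappa/\theta)$. The vector $\sum_jw_jv_j$ changes only at refreshes. Updating it after a refresh up to level $i$ costs $O((i+1)d)=O(b_id)$. $\blacksquare$

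### B.2 Proof of Theorem 1

Run $K=\lceil\log_2(2\Psi_0/\epsilon)\rceil$ stages. Let $\hat x_0$ be the initial point and $\hat x_k$ the output of stage $k$. In stage $k$, use $x_0=z_0=\hat x_{k-1}$, $\ \psi=\psi_0(\cdot-\hat x_{k-1})$, and

$$\theta=\min\Big\{\frac12,\sqrt{\frac{\tilde\kappa}{10\kappa}}\Big\},\qquad B_k=\Big\lceil2^{14}\tilde\kappa+\frac{72\sigma^2}\epsilon\Big(\frac23\Big)^{K-k}\Big\rceil.$$

Then $\delta=0$ and
$$V(x^*,z_0)=\psi_0(x^*-\hat x_{k-1})\le\tfrac\Omega\mu\Delta(\hat x_{k-1}).$$
Proposition 1 gives
$$\mathbb E\Psi(\hat x_k)\le\tfrac12\mathbb E\Psi(\hat x_{k-1})+\tfrac\epsilon8\big(\tfrac32\big)^{K-k}.$$
Unrolling,
$$\mathbb E\Psi(\hat x_K)\le2^{-K}\Psi_0+\tfrac\epsilon8\sum_{i\ge0}\big(\tfrac34\big)^i\le\epsilon.$$
The sample bound follows from $\tilde\kappa/\theta=O(\tilde\kappa+\sqrt{\kappa\tilde\kappa})$ and $\sum_kB_k=O(K\tilde\kappa+\sigma^2/\epsilon)$. The memory bound follows from the value of $\theta$. $\blacksquare$

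### B.3 Proof of Theorem 2

Every stage takes $z_0=\hat x_0$, the original initial point. For a given $\theta$, put $r=2R(\theta/\tilde\kappa)^{1/p}$.

**(I) The prox-function.** For real $a,b$,
$$(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p.$$
Integrating shows that $2^{p-2}\|\cdot-z_0\|^p$ has Bregman divergence at least $\|u-z\|^p$. Let $\psi$ be this function divided by $2r^{p-2}$. Since $t^p/r^{p-2}\ge t^2-r^2$ for all $t\ge0$, we may take $\delta=r^2/2$. Also,
$$V(x^*,z_0)\le\frac{(2R)^p}{2r^{p-2}}=\frac{r^2\tilde\kappa}{2\theta}.$$

**(II) Smoothness.** Following Devolder et al. (2014), we treat Hölder smoothness as inexact smoothness. Put $L=2M(\theta r)^{\nu-1}$ and $\tau_1=M(\theta r)^{1+\nu}$. Separating the cases $\|x-y\|\le\theta r$ and $\|x-y\|>\theta r$ gives
$$D_\xi(x,y)\le M\|x-y\|^{1+\nu}\le\tfrac L2\|x-y\|^2+\tau_1.$$
Hence, for every $v\in\mathbb R^d$,
$$0\le D_\xi(x+v,y)\le D_\xi(x,y)+\langle\nabla f_\xi(x)-\nabla f_\xi(y),v\rangle+\tfrac L2\|v\|^2+\tau_1.$$
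Minimizing over $v$ and taking expectations proves Assumption 1 with slack $\tau_1$. Both assumptions therefore hold with $\tau=\tau_0+\tau_1$.

Now $L\theta r^2=2M\theta^\nu r^{1+\nu}$ and $\tau_1/\theta=M\theta^\nu r^{1+\nu}$. Proposition 1 becomes

$$\mathbb E\Psi(\hat x)\le\frac{\Psi(x_0)}4+206\,\bar M\theta^\beta\tilde\kappa^{-(1+\nu)/p}+\frac{9\tau_0}\theta+9\mathcal E(B).\tag{10}$$

**(III) Statistical error.** Let $p'=p/(p-1)\in(1,2]$. Independent centered real variables satisfy $\mathbb E|\sum_iX_i|^{p'}\le2\sum_i\mathbb E|X_i|^{p'}$ (von Bahr and Esseen, 1965). Applying this in each coordinate gives
$$\mathcal E(B)\le R\,\mathbb E\|\zeta_B\|_*\le2R\sigma_*B^{-1/p}.$$

**(IV) Restarts.** Let $K=\lceil\log_2(\Psi_0/\epsilon)\rceil$ and $\epsilon_k=2^{K-k}\epsilon$. Stage $k$ uses $x_0=\hat x_{k-1}$ and

$$\theta_k=\min\Big\{\frac12,\Big(\frac{\epsilon_k\tilde\kappa^{(1+\nu)/p}}{1236\bar M}\Big)^{1/\beta}\Big\},\qquad B_k=\Big\lceil2^{14}\tilde\kappa+\Big(\frac{108R\sigma_*}{\epsilon_k}\Big)^p\Big\rceil.$$

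Since $1/\beta\le p$, we have $\theta_k\ge(\epsilon/(1236\bar M))^p$. Thus each of the last three terms in (10) is at most $\epsilon_k/6$. Induction gives $\mathbb E\Psi(\hat x_k)\le\epsilon_k$.

Finally,
$$\tilde\kappa/\theta_k\le2\tilde\kappa+(1236\,\tilde\kappa^\nu\bar M/\epsilon_k)^{1/\beta}.$$
Summing the geometric series proves the sample bound. The lower bound on $\theta_k$ proves the memory bound. $\blacksquare$

## C. Proofs for Section 4

In C.1 and C.2, fix $x,x',c,b$. Write $e=e_b(x,x')$, and let $\Gamma$ be the supremum in Assumption 2.

### C.1 Proof of Proposition 2

Since $D(u,x)\ge\frac12\|u-x\|_{\mathbf A}^2$, we have $\Gamma\le\|e\|^2_{\mathbf A^{-1}}/(2c)$. Independence of the samples gives
$$\mathbb E\Gamma\le\frac{\tilde\kappa D(x,x')}{cb}\le cD(x,x').$$
Likewise, $\Delta(u)\ge D(u,x^*)\ge\frac12\|u-x^*\|^2_{\mathbf A}$ gives
$$\mathcal E(b)\le64\,\mathbb E\|\zeta_b\|^2_{\mathbf A^{-1}}=64\operatorname{tr}(\mathbf A^{-1}\mathbf C)/b.\qquad\blacksquare$$

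### C.2 Proof of Proposition 3

In case (a), put $s=n$, so that $D_\xi\le sD$ in both cases. Let $G_\xi=\nabla f_\xi(x)-\nabla f_\xi(x')$, and define the seminorm
$$[v]=\max\big\{\mathbb E|\langle G_\xi,v\rangle|,\ s^{-1}\operatorname{ess\,sup}|\langle G_\xi,v\rangle|\big\}.$$
Identity (2), applied to each $f_\xi$, gives

$$[u-x]\le D(u,x')+D(u,x)+D(x,x')\qquad(u\in\mathcal X).\tag{11}$$

Almost surely, $\langle e,\cdot\rangle$ vanishes on the null space of this seminorm. Put $Z=\sup_{[v]\le1}|\langle e,v\rangle|$.

**(I) The tail of $Z$.** In case (a), $Z\le\max_i|nN_i/b-1|$, where $N_i$ counts the draws of value $i$.

In case (b), $Z$ is at most twice the maximum of $|\langle e,v\rangle|$ over a $\frac12$-net of the unit ball in the quotient space. Such a net has at most $5^d$ points. For each of them, $\langle G_\xi,v\rangle$ is bounded by $s$ and has second moment at most $s$.

In both cases, Bernstein's inequality and a union bound give
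$$\Pr(Z>t)\le Q\exp\Big(-\frac{b\min\{t^2,t\}}{11s}\Big),$$
with $Q=2n$ in (a) and $Q=2\cdot5^d$ in (b).

Put $\ell=2\log(4Q/\gamma)$ and $\tilde\kappa=22s\ell$. For $b\ge\tilde\kappa/c^2$ and $t\ge\frac12$, we get $\Pr(Z>ct)\le Qe^{-\ell t}$. Integration gives

$$\mathbb E\big[(Z/c)^2\mathbf 1_{Z>c/2}\big]\le4Qe^{-\ell/2}=\gamma.\tag{12}$$

**(II) The bound on $\Gamma$.** If $Z\le c/2$, then (11) gives $\Gamma\le\frac c2D(x,x')$. It remains to bound the contribution of the event $Z>c/2$.

In the strongly convex setting, $\|G_\xi\|_*^2\le2LD_\xi(x,x')$ implies $[v]\le\sqrt{2LD(x,x')}\,\|v\|$. Thus $\Gamma\le Z^2LD(x,x')/(c\mu)$. By (12), the contribution is at most $\frac c2D(x,x')$.

In the setting of Section 3.2, $[u-x]\le\bar M$, so $\Gamma\le Z\bar M$. By (12), the contribution is at most $2c\gamma\bar M=c\tau$. $\blacksquare$

### C.3 Proof of Theorem 3

We combine the smoothed maximum of Guzmán and Nemirovski (2015) with independent blocks for different components, as in Woodworth and Srebro (2016).

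**(I) The instance.** Put
$$k=\lceil8N/n\rceil,\qquad\omega=(nk)^{-1/p},\qquad\gamma=\frac\omega{4k},\qquad s=\frac\gamma{12}.$$
Take $nk$ disjoint groups of $W=\lceil2(8N+1)(4/\gamma)^p\rceil$ coordinates. From group $(i,j)$, choose a hidden coordinate $\pi_{ij}$ uniformly and independently. Define
$$\varphi_i(x)=\max\Big\{0,\ \max_{1\le j\le k}\big(\omega-x_{\pi_{ij}}-j\gamma\big)\Big\},$$
$$\tilde\varphi_i(x)=\min_v\Big\{\varphi_i(x+v)+\frac{\|v\|^2}{2s}\Big\},\qquad f_i=\frac{Ms^\nu}p\tilde\varphi_i.$$

The function $\varphi_i$ is convex and 1-Lipschitz. Hence so is $\tilde\varphi_i$, and $\max\{0,\varphi_i-s/2\}\le\tilde\varphi_i\le\varphi_i$. Every minimizing $v$ has $\|v\|\le2s$.

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in $\ell_p$ (Ball et al., 1994), so $\tilde\varphi_i$ is $\frac{p-1}s$-smooth. Its gradients at distance $t$ therefore differ by at most
$$\min\{2,(p-1)t/s\}\le p(t/s)^\nu.$$
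This proves (3).

Let $x^*$ equal $\omega$ on the hidden coordinates and zero elsewhere. Then $\|x^*\|=1$ and every $f_i(x^*)=0$. So $x^*$ minimizes every $f_i$ over $\mathbb R^d$, and $\sigma_*=0$.

**(II) Information.** Consider a modified oracle that answers the $l$-th query to component $i$ using only the terms $j\le\min\{l,k\}$ in $\varphi_i$. For $l\le k$, it then reveals $\pi_{il}$. Call a point *bad* if one of its unrevealed hidden coordinates exceeds $\gamma/4$ in absolute value.

Suppose a point $x$ in the $l$-th query to $i$ is not bad, with $l\le k$. Within distance $3s=\gamma/4$ of $x$, term $l$ is at least $\omega-\gamma/2-l\gamma$, and every later term is at most this value. The two smoothed functions therefore agree within distance $s$ of $x$. So the modified and true oracles agree until a bad point is queried.

Under the modified oracle, each unrevealed coordinate is uniform in its group given the past. A point of $\mathcal X$ has at most $(4/\gamma)^p$ coordinates exceeding $\gamma/4$ in absolute value. It is therefore bad with conditional probability at most $(4/\gamma)^p/W$.

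Stop the run after $4N$ queries. With probability at least $\frac12$, none of its at most $8N+1$ points, including any output, is bad. By Markov's inequality, the true run makes more than $4N$ queries with probability at most $\frac14$. So with probability at least $\frac14$, the true run halts within $4N$ queries and its output $\hat x$ is not bad.

**(III) The error.** On this event, at least $n/2$ components receive fewer than $k$ queries. For each of them $\pi_{ik}$ is unrevealed, so
$$\tilde\varphi_i(\hat x)\ge\omega-\gamma/4-k\gamma-s/2\ge\omega/2.$$
The expected error is thus at least $Ms^\nu\omega/(16p)$. Since $s=\omega/(48k)$ and $k\le9N/n$, this is at least $c\,Mn^\nu N^{-\beta}/p$. Some fixed choice of hidden coordinates attains this bound. $\blacksquare$

### C.4 Proof of Corollary 1

Draw the indices uniformly and compute $v_J=\nabla f(x_0)$ exactly. Then $e_J=0$ and $\Gamma_J=0$. The proofs of Proposition 1 and Theorem 2 apply with $\mathcal E(B)$ replaced by zero and the cost $B$ replaced by $n$. Proposition 3(a) gives $\tilde\kappa=O_p(n\log(2n\bar M/\epsilon))$, which proves the upper bound. The lower bound is Theorem 3 after rescaling. $\blacksquare$
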